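# Vanishing Targets Persist: Sharp Bounds for Projection-Based Learning with Any Number of Backward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyuzuzo Jambé, Quan and Patrinos proved that one backward pass of projection-based learning shrinks the target signal by a factor $L/\sqrt{1+L^2}$ at each $L$-Lipschitz layer. We prove a stronger bound that holds for any number of passes, and we show that it is optimal. The squared signal is controlled by a hitting probability of an explicit random walk, divided by the product of the numbers of blocks in the layers traversed. No smoothness, convexity or linearization is used. In dense networks, targets therefore vanish exponentially with depth, whatever the weights and however many passes are made. When layers are not split into blocks, the number of passes needed to cross the network is exponential, quadratic or linear in the depth according as $L<1$, $L=1$ or $L>1$. For every choice of depth, block numbers, Lipschitz constants and number of passes, we construct a network that attains the bound.

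## 1 Introduction

Projection-based learning (PBL) trains a neural network by repairing local constraints, without differentiating a global loss [1, 3]. In $\mathcal P$Torch [2], the repairs run from the output to the input, and each layer hands a target to its predecessor. Let $\delta^{(i)}$ be the distance between the activation and the target at layer $i$. The vanishing target theorem [2, Theorem 4.1] states that one Euclidean backward pass satisfies $\delta^{(i-1)}\le\delta^{(i)}$, and that

$$\delta^{(i-1)}\le \frac{L_i}{\sqrt{1+L_i^2}}\,\delta^{(i)} \tag{1}$$

if each output block of layer $i$ is $L_i$-Lipschitz in its input. Two possible ways around this barrier remain open.

**Q1. Changing the weights.** The factor in (1) tends to one as $L_i$ grows, and it ignores the width. It does not rule out that a suitable initialization preserves the signal.

**Q2. Repeating the pass.** The proof of (1) uses that all layer constraints hold after the forward pass, which is no longer true when a second backward pass begins. Yet [1] uses 50 projection steps per minibatch, and [2, Table 2] tests up to ten passes.

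Both are instances of one question.

> Given the widths and Lipschitz constants of a network, how much learning signal can $P$ backward passes deliver to a given layer?

**Contributions** We answer this question exactly. Write $K_j$ for the number of output blocks of layer $j$, which is the width if the layer is dense.

1. **A bound for all passes.** The fraction of the squared output signal delivered to layer $i$ is at most $\pi_P^{(i)}/(K_{i+1}\cdots K_N)$, where $\pi_P^{(i)}$ is a hitting probability (Theorem 4.1). For $P=1$ this improves (1) by $K_j^{-1/2}$ per layer. The width factor holds for every $P$ and needs no Lipschitz assumption.
2. **The number of passes.** The probability $\pi_P^{(i)}$ is of order one exactly when $P$ is at least of order $\sum_{i<j\le m\le N}(L_j\cdots L_m)^{-2}$. For equal constants there is a phase transition at $L=1$ (Proposition 4.5).
3. **Optimality.** Theorem 4.1 is attained with equality (Theorem 5.2). If $K_j\ge2$ and $L_j\ge1$, the most favorable network needs $\Theta(K_{i+1}\cdots K_N)$ passes of plain projections to move the parameters of layer $i$ by the size of the output error (Corollary 5.3).

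### 1.1 Related work

**Projection-based learning** Elser [3] formulated training as a feasibility problem with replicated variables. He also showed that, in an exact projection, a consensus value carries a weight equal to its number of copies [3, §4.2]. Our energy weights rest on the same identity. Bergmeister et al. [1] remark that local projections need many iterations to cross a deep network. The closest result is (1), and we reuse two steps of its proof: comparison with a known feasible point, and a first-order inequality for Lipschitz graphs. The factor $1/K_j$ appears in an intermediate line of that proof and is then dropped. Thus our one-pass bound is a small step from [2], whereas its persistence over many passes and its optimality need new arguments.

**Signal decay in predictive coding** Exponential signal decay [5] and ill-conditioning with depth [7] are known for predictive coding. In the small-nudge linearization, Forasassi et al. [4] rescale the layers so that the condition number is at most quadratic in the depth. These works concern gradient dynamics on an energy, and do not cover exact projections onto nonsmooth, nonconvex graphs.

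**Tools** The step lengths of alternating projections are nonincreasing even for nonconvex sets, see for example [9]. Lemma 3.1 is a layerwise form of this fact. We use standard first-step analysis for birth-and-death chains [8]. Prescribing the iterates first and interpolating a worst-case instance afterwards is familiar from performance estimation [10].

## 2 Repeated backward passes as a random walk

### 2.1 Intuitive description

Think of a squared constraint violation as energy. A projection does not create energy. It may pass some toward the input as a target, reject some toward the output, store some as disagreement between copies, or spend some on the parameters. Energy that moves toward the input is processed in the same pass, while rejected energy waits for the next one. An $L$-Lipschitz layer passes on at most $L^2$ times what it rejects. At best, the energy therefore travels like a random walk that steps toward the input with odds $L^2:1$.

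### 2.2 Mathematical description

We use the chain model of [2]. For a minibatch $(x_b,y_b)_{b=1}^B$, the forward pass is $h_b^{(0)}=x_b$ and $h_b^{(j)}=f_j(h_b^{(j-1)},\theta^{(j)})$ for $j=1,\dots,N$. Dropping the index $b$ means stacking over the batch, and $\|\cdot\|$ is the Euclidean norm.

The output of layer $j$ consists of $K_j$ blocks $f_{jk}(h,E_{jk}\theta^{(j)})$. Here $E_{jk}$ selects the parameter coordinates copied by block $k$, and each coordinate is selected at least once. For a dense layer, $K_j$ is the width and $E_{jk}$ selects row $k$. An elementwise activation is a single block without parameters. Let $A_{jk}$ be a closed set containing the graph of $f_{jk}$, normally the graph itself. We put

$$\kappa_j:=K_{j+1}\cdots K_N,\qquad \kappa_N:=1,\qquad \|\theta\|_{(j)}^2:=B\sum_{k}\|E_{jk}\theta\|^2\ \ge\ B\|\theta\|^2 .$$

Let $\ell(h)=\sum_b\mathcal L(h_b,y_b)$ be the loss, which is proper, and let $\lambda>0$. The *hard assignment* of the output to $y$ is the case where $\ell$ is the indicator function of $\{y\}$.

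**Algorithm 1** $P$ backward passes on one minibatch.

1. Compute $h_0^{(0)},\dots,h_0^{(N)}$ by a forward pass with parameters $\theta_0^{(j)}$.
2. For $t=1,\dots,P$:
   - (a) Choose $\bar h_t^{(N)}\in\arg\min_h\{2\lambda\ell(h)+\|h-h_{t-1}^{(N)}\|^2\}$.
   - (b) For $j=N,\dots,1$: for all $b,k$, choose
   $$\big(\tilde h_{t,bk}^{(j-1)},\tilde\theta_{t,bk}^{(j)},h_{t,bk}^{(j)}\big)\in\Pi_{A_{jk}}\big(h_{t-1,b}^{(j-1)},\,E_{jk}\theta_{t-1}^{(j)},\,\bar h_{t,bk}^{(j)}\big). \tag{2}$$
   Average the input copies over $k$ to get $\bar h_{t,b}^{(j-1)}$, and the copies of each parameter coordinate to get $\bar\theta_t^{(j)}$. Then update the parameters to $\theta_t^{(j)}$.
   - (c) Set $h_t^{(0)}=x$.

Here $\Pi$ is the set-valued Euclidean projection, and the minimum in (a) is assumed to exist. For $P=1$ this is [2, Algorithm 2]. For larger $P$ the hidden states are kept between passes, as in [1]. Recomputing the forward pass would simply restart the case $P=1$.

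The *target signal*, the *rejected signal* and the *parameter progress* are

$$\delta_t^{(j)}:=\|\bar h_t^{(j)}-h_{t-1}^{(j)}\|,\qquad \rho_t^{(j)}:=\|\bar h_t^{(j)}-h_t^{(j)}\|,$$

$$\gamma_t^{(j)}:=\|\bar\theta_t^{(j)}-\theta_{t-1}^{(j)}\|_{(j)}^2-\|\bar\theta_t^{(j)}-\theta_t^{(j)}\|_{(j)}^2,\qquad \gamma_t^{(0)}:=0 .$$

The update in the last pass affects no hidden state, so it may come from any optimizer. For bookkeeping we set $\theta_P^{(j)}:=\bar\theta_P^{(j)}$. Then $\gamma_P^{(j)}$ is the squared norm of the residual handed to that optimizer.

We make two assumptions.

- **(A1)** $L_j\in(0,\infty]$. If $L_j<\infty$, then $A_{jk}$ is the graph of $f_{jk}$, and $f_{jk}(\cdot,\tilde\theta)$ is $L_j$-Lipschitz for each $\tilde\theta$ returned by (2). The choice $L_j=\infty$ imposes nothing.
- **(A2)** If $P\ge2$, then $\ell$ is bounded below and $\gamma_t^{(j)}\ge0$ for all $j$ and $t<P$.

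**Example 2.1.** The relaxed update $\theta_t=\theta_{t-1}+\alpha(\bar\theta_t-\theta_{t-1})$ has $\gamma_t=\alpha(2-\alpha)\|\bar\theta_t-\theta_{t-1}\|_{(j)}^2$, which is nonnegative for $\alpha\in[0,2]$. This includes weights frozen until the last pass. It also includes *plain projections* ($\alpha=1$), for which $\gamma_t=\|\theta_t-\theta_{t-1}\|_{(j)}^2$.

**The comparison walk** Let $q_j:=L_j^2/(1+L_j^2)$, with $q_j=1$ if $L_j=\infty$. A particle starts at layer $N$ in pass 1. From layer $j$ in pass $t$ it moves

- to layer $j-1$ in pass $t$, with probability $q_j$;
- to layer $\min\{j+1,N\}$ in pass $t+1$, with probability $1-q_j$.

We call the second move a *rebound*. Let $T_i$ be the pass in which the particle first reaches layer $i$, and define

$$\pi_P^{(i)}:=\Pr(T_i\le P).$$

In particular, $\pi_0^{(i)}=0$ and $\pi_1^{(i)}=q_{i+1}\cdots q_N$.

## 3 The energy balance of a layer

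The copies of a variable disagree after a projection. Averaging discards them, but their disagreement can reappear as signal in a later pass, so it must be accounted for. Define

$$D_t^{(j)}:=\kappa_j(\delta_t^{(j)})^2,\qquad U_t^{(j)}:=\kappa_j(\rho_t^{(j)})^2,$$

$$S_t^{(j)}:=\kappa_j\sum_{b,k}\Big(\|\tilde h_{t,bk}^{(j-1)}-\bar h_{t,b}^{(j-1)}\|^2+\|\tilde\theta_{t,bk}^{(j)}-E_{jk}\theta_t^{(j)}\|^2\Big).$$

At $t=0$, all copies and targets are given their forward-pass values, so that $U_0^{(j)}=S_0^{(j)}=0$.

**Lemma 3.1.** *For $1\le j\le N$ and $1\le t\le P$,*

$$D_t^{(j-1)}+U_t^{(j)}+S_t^{(j)}+\kappa_j\gamma_t^{(j)}\ \le\ D_t^{(j)}+U_{t-1}^{(j-1)}+S_{t-1}^{(j)}, \tag{3}$$

$$(1-q_j)\,D_t^{(j-1)}\ \le\ q_j\,U_t^{(j)}. \tag{4}$$

*Proof.* We omit the layer index on copies and parameters. Averaging is an orthogonal projection, so for all $h$ and $\theta$,

$$\sum_{b,k}\|\tilde h_{t,bk}-h_b\|^2=\sum_{b,k}\|\tilde h_{t,bk}-\bar h_{t,b}^{(j-1)}\|^2+K_j\|\bar h_t^{(j-1)}-h\|^2, \tag{5}$$

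$$\sum_{b,k}\|\tilde\theta_{t,bk}-E_{jk}\theta\|^2=\sum_{b,k}\|\tilde\theta_{t,bk}-E_{jk}\bar\theta_t\|^2+\|\bar\theta_t-\theta\|_{(j)}^2. \tag{6}$$

Sum the squared lengths of the projection steps (2) over $b,k$. By (5) with $h=h_{t-1}^{(j-1)}$, and (6) with $\theta=\theta_{t-1}$ and with $\theta=\theta_t$, the sum equals

$$K_j(\delta_t^{(j-1)})^2+(\rho_t^{(j)})^2+S_t^{(j)}/\kappa_j+\gamma_t^{(j)}.$$

The previous triple $(\tilde h_{t-1,bk},\tilde\theta_{t-1,bk},h_{t-1,bk}^{(j)})$ also belongs to $A_{jk}$. By (5) at time $t-1$, the squared distances from the arguments of (2) to these triples sum to

$$K_j(\rho_{t-1}^{(j-1)})^2+(\delta_t^{(j)})^2+S_{t-1}^{(j)}/\kappa_j .$$

The first sum is at most the second. Multiplying by $\kappa_j$ and using $K_j\kappa_j=\kappa_{j-1}$ gives (3).

Inequality (4) is trivial if $L_j=\infty$. Otherwise we argue as in [2]. Suppose that one projection in (2) moves the input by a distance $u$ and the output by a distance $v$. Keep the projected parameter fixed, and move the projected input back by a fraction $\tau$ of its displacement while staying on the graph. By minimality,

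$$u^2+v^2\le(1-\tau)^2u^2+(v+\tau L_ju)^2 .$$

Subtracting $u^2+v^2$, dividing by $\tau$ and letting $\tau\downarrow0$ gives $u\le L_jv$. Summing the squares over $b,k$ and using (5) gives $K_j(\delta_t^{(j-1)})^2\le L_j^2(\rho_t^{(j)})^2$, which is (4). □

It remains to describe the two ends of the chain. At the input, $h_t^{(0)}=h_{t-1}^{(0)}$. At the output, put $R_t:=2\lambda(\ell(\bar h_t^{(N)})-\inf\ell)\ge0$, and use $\bar h_t^{(N)}$ as a competitor in step (a) of pass $t+1$. These observations give

$$U_t^{(0)}=D_t^{(0)},\qquad\qquad D_{t+1}^{(N)}-U_t^{(N)}\le R_t-R_{t+1}\quad(1\le t<P). \tag{7}$$

## 4 Vanishing target signals after any number of passes

Write $\delta:=\delta_1^{(N)}$ for the initial output signal, and $R:=R_1$ for the scaled loss that later proximal steps can still release. For the hard assignment, $R=0$. For $P=1$, the term containing $R$ below is absent.

**Theorem 4.1.** *Under (A1) and (A2), every run of Algorithm 1 satisfies, for $0\le i<N$,*

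$$\max\Big\{(\delta_P^{(i)})^2,\ (\rho_P^{(i)})^2+\gamma_P^{(i)}\Big\}+\sum_{t=1}^{P-1}\gamma_t^{(i)}\ \le\ \frac{\pi_P^{(i)}\,\delta^2+\pi_{P-1}^{(i)}\,R}{K_{i+1}\cdots K_N}. \tag{8}$$

The left side counts both the current signal and what the parameters of layer $i$ have already absorbed.

*Proof.* For $i\le j\le N$ and $t\le P$, let $V_t^{(j)}$ be the probability that the walk, started at layer $j$ in pass $t$, reaches layer $i$ by pass $P$. Set $V_{P+1}^{(j)}:=0$ and $V_t^{(N+1)}:=V_t^{(N)}$. For $t\le P$ we have $V_t^{(i)}=1$ and

$$V_t^{(j)}=q_jV_t^{(j-1)}+(1-q_j)V_{t+1}^{(j+1)},\qquad i<j\le N. \tag{9}$$

The values are nonincreasing in $t$. They are also nonincreasing in $j$, because a walk from $j+1$ must visit $j$ before reaching $i$.

*Layers above $i$.* Fix $j>i$. Multiplying (4) by $V_t^{(j-1)}-V_{t+1}^{(j+1)}\ge0$ and using (9) gives

$$V_t^{(j-1)}D_t^{(j-1)}+V_{t+1}^{(j+1)}U_t^{(j)}\le V_t^{(j)}\big(D_t^{(j-1)}+U_t^{(j)}\big).$$

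Add the inequality $V_{t+1}^{(j)}S_t^{(j)}\le V_t^{(j)}S_t^{(j)}$, and apply (3) with $\gamma_t^{(j)}\ge0$:

$$V_t^{(j-1)}D_t^{(j-1)}+V_{t+1}^{(j+1)}U_t^{(j)}+V_{t+1}^{(j)}S_t^{(j)}\le V_t^{(j)}\big(D_t^{(j)}+U_{t-1}^{(j-1)}+S_{t-1}^{(j)}\big).$$

Now sum over $t=1,\dots,P$. Since $U_0=S_0=0$ and $V_{P+1}=0$, the $S$-terms cancel, and we obtain $\Phi^{(j-1)}\le\Phi^{(j)}$ for

$$\Phi^{(j)}:=\sum_{t=1}^P\Big(V_t^{(j)}D_t^{(j)}-V_{t+1}^{(j+1)}U_t^{(j)}\Big).$$

*The output.* By (7) and summation by parts,

$$\Phi^{(N)}\le V_1^{(N)}\delta^2+\sum_{t=1}^{P-1}V_{t+1}^{(N)}(R_t-R_{t+1})\le V_1^{(N)}\delta^2+V_2^{(N)}R,$$

because $R_t\ge0$ and $V_t^{(N)}$ is nonincreasing. Moreover, $V_1^{(N)}=\pi_P^{(i)}$ and $V_2^{(N)}=\pi_{P-1}^{(i)}$. As $V_t^{(i)}=1$, $V_{t+1}^{(i+1)}\le1$ and $V_{P+1}^{(i+1)}=0$, we conclude that

$$\sum_{t\le P}D_t^{(i)}-\sum_{t<P}U_t^{(i)}\le\Phi^{(i)}\le\pi_P^{(i)}\delta^2+\pi_{P-1}^{(i)}R. \tag{10}$$

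*Layers up to $i$.* For $s\le P$, let $J_s^{(j)}:=\sum_{t=1}^s(D_t^{(j)}-U_t^{(j)})$. Summing (3) over $t\le s$ and dropping the nonnegative terms $S_s^{(j)}$ and $U_s^{(j-1)}$ gives

$$J_s^{(j)}\ge J_s^{(j-1)}+\kappa_j\sum_{t\le s}\gamma_t^{(j)}.$$

Since $J_s^{(0)}=0$ by (7), it follows that $J_s^{(i)}\ge\kappa_i\sum_{t\le s}\gamma_t^{(i)}$. The left side of (10) equals both $D_P^{(i)}+J_{P-1}^{(i)}$ and $U_P^{(i)}+J_P^{(i)}$. Dividing by $\kappa_i$ proves (8). □

### 4.1 The role of width

**Corollary 4.2.** *The first pass satisfies*

$$\delta_1^{(i)}\le\delta\prod_{j=i+1}^N\frac{L_j}{\sqrt{K_j(1+L_j^2)}}. \tag{11}$$

*Under (A2) alone, for every $P\ge2$,*

$$\delta_P^{(i)}\le\sqrt{\frac{\delta^2+R}{K_{i+1}\cdots K_N}},\qquad \|\bar h_P^{(i)}-h_0^{(i)}\|\le(2P-1)\sqrt{\frac{\delta^2+R}{K_{i+1}\cdots K_N}}. \tag{12}$$

*Proof.* For (11), take $P=1$ in (8). For (12), take all $L_j=\infty$ and apply (8) to each initial segment of the run. Then use $\|\bar h_P^{(i)}-h_0^{(i)}\|\le\sum_{t\le P}\delta_t^{(i)}+\sum_{t<P}\rho_t^{(i)}$. □

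> In a dense network trained by Algorithm 1, neither the choice of weights nor the number of passes prevents the target signal from decaying exponentially with depth.

For instance, the deep perceptron of [2, §5.2] has eight hidden layers of width 1024 and ten outputs, so $\kappa_1=10\cdot1024^7>10^{22}$. The signal reaching its first layer is below $10^{-11}\sqrt{\delta^2+R}$ for all weights and in all passes.

**Remark 4.3 (dense layers).** The constants $L_j$ enter only through (4). For a dense layer with projected rows $\tilde w_{t,bk}$, stationarity in the input copy gives

$$\tilde h_{t,bk}^{(j-1)}-h_{t-1,b}^{(j-1)}=\big(\bar h_{t,bk}^{(j)}-h_{t,bk}^{(j)}\big)\,\tilde w_{t,bk}.$$

Suppose that, for all $t$ and $b$, the matrix with these rows has spectral norm at most $\sigma$. Averaging over $k$ gives $\delta_t^{(j-1)}\le\sigma\rho_t^{(j)}/K_j$. Hence (4), and with it Theorem 4.1, holds with $L_j=\sigma/\sqrt{K_j}$. The corresponding factor in (11) is then below $\sigma/K_j$.

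**Remark 4.4 (weighted projections).** Suppose layer $j$ multiplies the squared output displacement in (2) by a weight $w_j>0$. Put $s_j=(w_{j+1}\cdots w_N)^{-1/2}$. In the variables $s_jh^{(j)}$ and $s_{j-1}\theta^{(j)}$, the projections are Euclidean again. Hence the bound on $(\delta_P^{(i)})^2$ holds with $K_j$ replaced by $K_j/w_j$ and $L_j$ by $\sqrt{w_j}L_j$. Weighting can therefore cancel the width factor, and the hitting probability is what remains.

### 4.2 The number of passes

We next determine when $\pi_P^{(i)}$ becomes large. Let

$$\mu_i:=\sum_{i<j\le m\le N}(L_jL_{j+1}\cdots L_m)^{-2},\qquad d:=N-i.$$

**Proposition 4.5.** *For every $P\ge1$,*

$$1-\frac{\mu_i}{P}\ \le\ \pi_P^{(i)}\ \le\ \frac{eP}{P+\mu_i}. \tag{13}$$

*If $L_j=L\in[1,\infty)$ for all $j>i$, put*

$$\Delta=d-(L^2-1)(P-1),\qquad \varepsilon=\exp\Big(-\frac{2\Delta^2}{(L^2+1)^2(d+2P-2)}\Big).$$

*Then $\pi_P^{(i)}\le P\varepsilon$ if $\Delta\ge0$, and $\pi_P^{(i)}\ge1-\varepsilon$ if $\Delta\le0$.*

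*Proof.* Let $Z_j$ count the rebounds between the first visits to $j$ and to $j-1$, and set $Z_{N+1}=0$. These variables are independent, they have finite means $m_j$, and $T_i-1=\sum_{j>i}Z_j$. With probability $q_j$ we have $Z_j=0$. Otherwise $Z_j$ is one plus independent copies of $Z_{j+1}$ and $Z_j$. For $z\in[0,1)$ and $G_j:=\mathbb Ez^{Z_j}$, this yields

$$m_j=L_j^{-2}(1+m_{j+1}),\qquad 1/G_j=1+L_j^{-2}(1-zG_{j+1}).$$

The first recursion gives $\sum_{j>i}m_j=\mu_i$, so Markov's inequality proves the lower bound in (13).

For the upper bound, let $g_j:=1/(G_{j+1}\cdots G_N)\ge1$, with $g_N=g_{N+1}=1$. The second recursion becomes

$$g_{j-1}-g_j=L_j^{-2}\big(g_j-g_{j+1}+(1-z)g_{j+1}\big).$$

By downward induction, $g_{j-1}-g_j\ge(1-z)m_j$. Therefore

$$z^{P-1}\pi_P^{(i)}\le\mathbb Ez^{T_i-1}=\frac1{g_i}\le\frac1{1+(1-z)\mu_i}.$$

Take $z=1-1/P$, with $0^0=1$, and use $z^{P-1}\ge1/e$.

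For equal constants, let $X_s$ be a sum of $s$ independent signs with mean $\beta=(L^2-1)/(L^2+1)$. Put $n=d+2P-2$, so that $d-\beta n=2\Delta/(L^2+1)$. The maximal form of Hoeffding's inequality [6] states that, for either sign and every $a\ge0$,

$$\Pr\Big(\max_{s\le n}\pm(X_s-\beta s)\ge a\Big)\le e^{-a^2/(2n)}.$$

Split the walk into *attempts*, a new one beginning after each rebound at layer $N$. At most one attempt begins in each pass, and during an attempt the depth $N-j$ moves like $X$. If $T_i\le P$, one of the first $P$ attempts reaches depth $d$ within $n$ steps. For $\Delta\ge0$, each attempt does so with probability at most $\varepsilon$.

Conversely, drive the walk and $X$ by the same signs, so that the depth is at least $X_s$ until layer $i$ is reached. If $X_n\ge d$, at most $P-1$ of the first $n$ signs are negative, and hence $T_i\le P$. For $\Delta\le0$, this event has probability at least $1-\varepsilon$. □

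For a fixed common constant $L$, we have $\mu_i=\sum_{r=1}^d(d-r+1)L^{-2r}$. As $d\to\infty$, the least $P$ with $\pi_P^{(i)}\ge1/2$ is therefore as follows.

| Lipschitz constant | Number of passes |
|---|---|
| $L<1$ | $\Theta(L^{-2d})$ |
| $L=1$ | $\Theta(d^2)$ |
| $L>1$ | $(1+o(1))\,d/(L^2-1)$ |

## 5 Extremal networks

To attain (8), we make (3) and (4) tight above layer $i$ in every pass. The difficulty is that each layer must be one fixed function, and that each prescribed iterate must be a global nearest point on its graph. We first solve this interpolation problem in the plane. Throughout this section $B=1$.

### 5.1 Prescribing projections

**Lemma 5.1.** *Let $p_t=(a_t,b_t)$ and $c_t$, $0\le t\le P$, be coordinatewise nondecreasing sequences in $\mathbb R^2$, with $p_0=c_0=0$ and $\|p_t-c_t\|\le\|p_{t-1}-c_t\|$ for $t\ge1$. Suppose that one of the following holds for all $t\ge1$.*

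*(a) For a fixed $L>0$ and $\nu=(L,-1)$, the vector $p_t-c_t$ is a nonnegative multiple of $\nu$, we have $\langle p_t-p_{t-1},\nu\rangle\ge0$, and the first coordinate of $c_t$ is at most $a_{t-1}$.*

*(b) $c_t=(a_{t-1},b_t)$ and $a_t>a_{t-1}$.*

*Then there is a continuous function $\phi:\mathbb R\to\mathbb R$ such that each $p_t$ is a projection of $c_t$ onto its graph. The projection is unique when $\|p_t-c_t\|<\|p_{t-1}-c_t\|$. In case (a), $\phi$ is piecewise linear and $L$-Lipschitz.*

*Proof.* In case (a), take

$$\phi(x)=\max_{0\le s\le P}\{b_s-L\max(a_s-x,0)\}.$$

This function is nondecreasing and $L$-Lipschitz. It satisfies $\phi(a_t)=b_t$, because $b_s\le b_t$ for $s\le t$ and $b_s-b_t\le L(a_s-a_t)$ for $s>t$.

In case (b), join $p_{t-1}$ to $p_t$ by the arc

$$c_t+\big((a_t-a_{t-1})\sin\omega,\ -(b_t-b_{t-1})\cos\omega\big),\qquad0\le\omega\le\pi/2,$$

and extend by constants on both sides. This also defines a continuous nondecreasing function.

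We use induction on $t$, the case $t=0$ being trivial. Let $z=(x,\phi(x))$. If $x\le a_{t-1}$, then $z\le p_{t-1}$ coordinatewise, and the induction hypothesis gives

$$\|z-c_t\|^2-\|p_{t-1}-c_t\|^2=\|z-c_{t-1}\|^2-\|p_{t-1}-c_{t-1}\|^2+2\langle p_{t-1}-z,\,c_t-c_{t-1}\rangle\ge0.$$

Now let $x\ge a_{t-1}$. In case (a) there are two possibilities. If $\phi(x)=b_{t-1}$, then $\|z-c_t\|\ge\|p_{t-1}-c_t\|$ by the condition on the first coordinate of $c_t$. Otherwise the maximum defining $\phi(x)$ is attained at some $s\ge t$. Then $\langle z-p_t,\nu\rangle\ge\langle z-p_s,\nu\rangle\ge0$, and so

$$\|z-c_t\|^2\ge\|p_t-c_t\|^2+\|z-p_t\|^2.$$

In case (b), the squared distance from $c_t$ along the $t$th arc is

$$\|p_t-c_t\|^2\sin^2\omega+\|p_{t-1}-c_t\|^2\cos^2\omega,$$

and points with $x>a_t$ are strictly farther from $c_t$ than $p_t$ is. These estimates prove both minimality and the uniqueness claim. □

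### 5.2 Attaining the bound

**Theorem 5.2.** *Fix $1\le i<N$, $P\ge1$, positive integers $K_1,\dots,K_N$, and $L_{i+1},\dots,L_N\in(0,\infty)$. There is a network with continuous layers, with these block numbers and Lipschitz constants, and a run of Algorithm 1 with the hard assignment, plain projections and $\delta=1$, such that*

$$(\delta_t^{(i)})^2=\gamma_t^{(i)}=\frac{\Pr(T_i=t)}{K_{i+1}\cdots K_N},\qquad\rho_t^{(i)}=0,\qquad t=1,\dots,P. \tag{14}$$

*All increments of $\theta^{(i)}$ have the same direction. In particular, (8) and (11) hold with equality. The values in (14) can also be approached arbitrarily closely by networks for which every projection in the run is unique.*

*Proof.* *Prescribing the energies.* Fix $\eta\in(0,1]$. We define numbers $D_t^{(j)}$ and $U_t^{(j)}$ for $i\le j\le N$, which will turn out to be the energies of the run. They vanish at $t=0$. For $t\ge1$ they satisfy $D_1^{(N)}=1$, $D_{t+1}^{(N)}=U_t^{(N)}$, $U_t^{(i)}=0$, and

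$$\big(D_t^{(j-1)},\,U_t^{(j)}\big)=\eta\,\big(D_t^{(j)}+U_{t-1}^{(j-1)}\big)\,(q_j,\ 1-q_j),\qquad j>i. \tag{15}$$

First let $\eta=1$. Then $D_t^{(j)}+U_{t-1}^{(j-1)}$ is the probability that the walk, stopped at layer $i$, visits layer $j$ in pass $t$. Hence $D_t^{(i)}=\Pr(T_i=t)$, which is positive because $0<q_j<1$.

Put $F_t^{(j)}:=D_t^{(j)}-U_t^{(j)}$ and $F_t^{(N+1)}:=\mathbf 1\{t=1\}$. Adding the two components of (15), or using the rule at layer $N$, gives

$$D_t^{(j)}-U_{t-1}^{(j)}=F_t^{(j+1)},\qquad i\le j\le N.$$

We also have $q_jU_{t-1}^{(j)}=(1-q_j)D_{t-1}^{(j-1)}$ for $j>i$. Consequently, for $j>i$,

$$F_t^{(j)}=q_jD_t^{(j)}-(1-q_j)U_{t-1}^{(j-1)}=q_jF_t^{(j+1)}+(1-q_j)F_{t-1}^{(j-1)}.$$

Since $F_t^{(i)}>0$, induction upward in $t$ and downward in $j$ shows that $F_t^{(j)}>0$ for $t\ge1$ and $i\le j\le N$. Thus

$$D_t^{(j)}>U_t^{(j)}\quad(i\le j\le N),\qquad D_t^{(j)}>U_{t-1}^{(j)}\quad(i\le j<N). \tag{16}$$

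By continuity, (16) remains true for $1\le t\le P$ when $\eta$ is close to one.

*Prescribing the states.* Let $u_t^{(j)}=(D_t^{(j)})^{1/2}$ and $v_t^{(j)}=(U_t^{(j)})^{1/2}$. Starting from $\xi_0^{(j)}=\bar\xi_0^{(j)}=0$, set

$$\bar\xi_t^{(j)}=\xi_{t-1}^{(j)}+u_t^{(j)},\qquad\xi_t^{(j)}=\bar\xi_t^{(j)}-v_t^{(j)}.$$

Then $\bar\xi_t^{(N)}=1$ for $t\ge1$. By (16), all the other sequences are strictly increasing in $t$.

For $j>i$, take $c_0=0$, $c_t=(\xi_{t-1}^{(j-1)},\bar\xi_t^{(j)})$ and $p_t=(\bar\xi_t^{(j-1)},\xi_t^{(j)})$. By (15),

$$p_t-c_t=v_t^{(j)}(L_j,-1),\qquad p_{t-1}-c_t=(v_{t-1}^{(j-1)},-u_t^{(j)}),\qquad\|p_t-c_t\|^2=\eta\,\|p_{t-1}-c_t\|^2.$$

At $\eta=1$, the last identity implies $\langle p_t-p_{t-1},p_t-c_t\rangle=\frac12\|p_t-p_{t-1}\|^2>0$. This inner product stays positive for $\eta$ near one. Lemma 5.1(a) therefore provides an $L_j$-Lipschitz function $\phi_j$.

For layer $i$ we have $\bar\xi_t^{(i)}=\xi_t^{(i)}$. Apply Lemma 5.1(b) with $p_t=(\sqrt\eta\,\xi_t^{(i)},\xi_t^{(i)})$ and $c_t=(\sqrt\eta\,\xi_{t-1}^{(i)},\xi_t^{(i)})$ to obtain $\phi_i$.

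*Assembling the network.* Give layer $j$ exactly $K_j$ scalar blocks, and let $e_j=K_j^{-1/2}(1,\dots,1)\in\mathbb R^{K_j}$. With $\sigma_j=\sqrt{\kappa_{j-1}}$, define

$$f_{jk}(h)=\frac{\phi_j(\sigma_j\langle e_{j-1},h\rangle)}{\sigma_j}\quad(j>i),\qquad f_{ik}(h,\theta_k)=\frac{\phi_i(\sigma_i\theta_k)}{\sigma_i}.$$

The layers below $i$ are zero maps. Take $x=0$, $\theta_0^{(i)}=0\in\mathbb R^{K_i}$ and $y=e_N$. Every forward activation is zero, so $\delta=1$.

A projection in a layer $j>i$ leaves the input component orthogonal to $e_{j-1}$ unchanged. In the two remaining coordinates, it is the planar projection onto the graph of $\phi_j$, scaled by $1/\sigma_j$. The same holds in layer $i$, with $\theta_k$ as the first coordinate and the input unchanged. Select the points $p_t$ in every block. Induction along the algorithm gives, for $j\ge i$,

$$\bar h_t^{(j)}=\frac{\bar\xi_t^{(j)}e_j}{\sqrt{\kappa_j}},\qquad h_t^{(j)}=\frac{\xi_t^{(j)}e_j}{\sqrt{\kappa_j}},\qquad\theta_t^{(i)}=\sqrt\eta\,h_t^{(i)}.$$

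For $\eta=1$ this proves (14). For $\eta<1$ every projection is unique by Lemma 5.1, and the values converge to those in (14) as $\eta\uparrow1$. □

### 5.3 The cost of moving the weights

**Corollary 5.3.** *Let $1\le i<N$. With the hard assignment and plain projections, every network satisfies*

$$\|\theta_P^{(i)}-\theta_0^{(i)}\|_{(i)}\le\delta\sqrt{P/\kappa_i}.$$

*For any block numbers, any finite Lipschitz constants and any $P\ge4\mu_i$, some network and run achieve at least a quarter of this bound. In particular, if $K_j\ge2$ and $1\le L_j<\infty$ for $j>i$, the least number of passes in which some network moves $\theta^{(i)}$ by $\delta>0$ in this norm lies between $\kappa_i$ and $16\kappa_i$.*

*Proof.* The upper bound follows from $\sum_{t\le P}\gamma_t^{(i)}\le\delta^2/\kappa_i$ and the Cauchy–Schwarz inequality.

For the lower bound, let $W=\sum_{j>i}(L_j\cdots L_N)^{-2}$, which collects the terms of $\mu_i$ that involve $L_N$. Since $W\le P/4$, we can decrease $L_N$ until $W=P/4$. This only strengthens the Lipschitz requirement. The new value of $\mu_i$ is at most $P/2$, so $\pi_P^{(i)}\ge1/2$ by (13).

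Let $r_j$ be the probability that the walk, started at $j$, reaches $i$ before rebounding at $N$. With $r_{N+1}=0$ and $r_i=1$, conditioning on the first step gives $r_{j-1}-r_j=L_j^{-2}(r_j-r_{j+1})$. Summing over $j>i$ gives $1-r_N=Wr_N$, so $r_N\le4/P$. Using the attempts from the proof of Proposition 4.5,

$$\Pr(T_i=t)=\sum_{s\le t}\Pr(\text{an attempt begins in pass }s)\,\Pr(\text{an attempt succeeds with }t-s\text{ rebounds})\le r_N .$$

In the network of Theorem 5.2, the parameter increments are aligned, and hence

$$\sqrt{\kappa_i}\,\|\theta_P^{(i)}-\theta_0^{(i)}\|_{(i)}=\sum_{t\le P}\sqrt{\Pr(T_i=t)}\ \ge\ \frac{\pi_P^{(i)}}{\sqrt{r_N}}\ \ge\ \frac{\sqrt P}{4}.$$

Under the final assumptions, $\mu_i\le d(d+1)/2\le2^d\le\kappa_i$, so $P=16\kappa_i$ is admissible. □

## 6 Conclusion and future outlook

We have determined the largest signal that repeated Euclidean backward passes can deliver to a layer. It is the product of two factors. The hitting probability comes from the Lipschitz constants, and additional passes can bring it close to one. The width factor comes from averaging copies, and no number of passes removes it. Remark 4.4 suggests that a remedy should be sought in the projection metric.

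The result has limits. For $P\ge2$, equality concerns the whole left side of (8) under the hard assignment. For $\max_{t\le P}(\delta_t^{(i)})^2$ alone, our construction matches the bound within a factor $P$. The extremal layers are specially built, and standard layers may attenuate the signal more. Like (1), the bounds concern magnitudes, so they do not exclude progress by an optimizer that rescales small residuals in sufficiently precise arithmetic. Finally, Douglas–Rachford iterations, $\ell_\infty$ projections and branching computation graphs are not covered, and we do not know the sharp bounds in those settings.

## References

[1] A. Bergmeister, M. K. Lal, S. Jegelka, and S. Sra. "A Projection-Based Framework for Gradient-Free and Parallel Learning". In: *International Conference on Artificial Intelligence and Statistics*. 2026.

[2] J. Cyuzuzo Jambé, J. Quan, and P. Patrinos. "$\mathcal P$Torch: Narrowing the Gap Between Projection and Gradient-Based Learning". In: *Advances in Neural Information Processing Systems*. 2026.

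[3] V. Elser. "Learning without loss". In: *Fixed Point Theory and Algorithms for Sciences and Engineering* 2021.1 (2021), p. 12.

[4] M. Forasassi, C. Qi, and T. Salvatori. "Scaling Predictive Coding to Large Language Models". In: *arXiv preprint arXiv:2612.49276*.

[5] C. Goemaere, G. Oliviers, R. Bogacz, and T. Demeester. "ePC: Fast and Deep Predictive Coding in Digital Simulation". In: *International Conference on Machine Learning*. 2026.

[6] W. Hoeffding. "Probability inequalities for sums of bounded random variables". In: *Journal of the American Statistical Association* 58.301 (1963), pp. 13–30.

[7] F. Innocenti, E. M. Achour, and C. L. Buckley. "$\mu$PC: Scaling Predictive Coding to 100+ Layer Networks". In: *arXiv preprint arXiv:2505.13124* (2025).

[8] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. 2nd ed. American Mathematical Society, 2017.

[9] A. S. Lewis, D. R. Luke, and J. Malick. "Local linear convergence for alternating and averaged nonconvex projections". In: *Foundations of Computational Mathematics* 9.4 (2009), pp. 485–513.

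[10] A. B. Taylor, J. M. Hendrickx, and F. Glineur. "Smooth strongly convex interpolation and exact worst-case performance of first-order methods". In: *Mathematical Programming* 161 (2017), pp. 307–345.
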